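\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ab}{{\bm\alpha}}
\newcommand{\bb}{{\bm\beta}}
\newcommand{\gb}{{\bm g}}
\newcommand{\rb}{{\bm r}}
\newcommand{\gam}{{\bm\gamma}}
\newcommand{\zb}{{\bm\zeta}}
\newcommand{\one}{{\bm 1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Np}{\mathbb{N}_+}
\newcommand{\eps}{\varepsilon}
\newcommand{\Work}{\operatorname{Work}}
\newcommand{\Error}{\operatorname{Error}}
\newcommand{\Cw}{C_{\mathrm{work}}}
\newcommand{\Ce}{C_{\mathrm{error}}}
\newcommand{\stoc}{\mathrm{stoc}}
\newcommand{\Wm}{W_{\max}}

\title{A short proof of the complexity theorem for the combination technique in optimal control under uncertainty}
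\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nobile and Vanzan showed that the asymptotic complexity of their combination technique for optimal control problems constrained by random PDEs is governed by the spatial rates alone. Their theorem concerns finitely many random parameters, and assumes convergence of the discrete controls and product bounds on the work and error of the mixed differences. We give a short, self-contained proof under the same hypotheses, with the same index set, the same formula for the level and the same power of the logarithm. Work and error are controlled together by one sum of minima, which is estimated by a product of one-dimensional geometric series. No integrals, lattice point counts or inductions are needed. The constants are explicit, and the error bound holds for every admissible budget. The same device also proves their companion theorem for a fixed spatial mesh.
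\end{abstract}

\section{Introduction}
This note concerns the cost of solving Optimal Control Problems (OCPs) constrained by random Partial Differential Equations (PDEs). Such a problem has to be discretized both in space and in the random parameters, and refining all directions at once quickly becomes unaffordable. The Combination Technique (CT) of Nobile and Vanzan \cite{NV}, which descends from \cite{GSZ,MISC}, solves many coarse OCPs instead and forms a linear combination of their controls.

The main theorem of \cite{NV} assumes finitely many random parameters and product bounds on the work and error of the mixed differences. It states that, with a budget $\Wm$, the CT reaches an error
\begin{equation}\label{eq:rate}
O\big(\Wm^{-\mu}(\log \Wm)^{(\mu+1)(n-1)}\big).
\end{equation}
Here $\mu$ is the smallest ratio of convergence rate to work rate among the spatial directions, and $n$ is the number of directions attaining it. The stochastic rates enter only the constant.

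The proof in \cite{NV} adapts the direct counting argument for multi-index stochastic collocation \cite{MISC}. Work and error are treated separately, the error sum is split in two, and the sums are compared with integrals. After several changes of variables, these are bounded through estimates from \cite{MISC,MIMC} for exponential integrals over a simplex and its complement.

Related bounds are known for index sets defined by a linear inequality. Griebel and Harbrecht \cite{GH} treat cost and error by two inductions on the number of directions, a route recently followed in \cite{Kempf}. The abstract analyses of Smolyak's algorithm in \cite{NTW,TW} rest on two exponential sum estimates, one for the work and one for the error. It is also observed in \cite[Remark 2]{NTW} that exponentially convergent factors do not worsen the resulting complexity.

Closest to our proof is the summability argument of Nobile, Tamellini and Tempone \cite{NTT}, applied to multi-index collocation in \cite{MISC2}. It bounds the error through a weighted sum of powers of the profits, that is, a sum of terms $(\text{work})^{1-\theta}(\text{error})^{\theta}$ with a fixed $\theta$. Such a sum factorizes over the directions. In the present setting it yields every algebraic rate below $\mu$, but it diverges at the value of $\theta$ that corresponds to \eqref{eq:rate}.

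Our proof keeps the factorization and reaches \eqref{eq:rate} through three observations.
\begin{enumerate}
\item The index set is defined by comparing the work of an index with a multiple of its error. Hence the total work and the rescaled total error are the two parts of a single sum of minima.
\item Along one of the $n$ worst directions, these minima first grow and then decay geometrically. Their sum is therefore comparable to the largest of them, and this direction costs no logarithm.
\item The other directions can be summed independently, with $\theta$ at a distance of order $1/\log\Wm$ from its critical value. Each of the remaining $n-1$ worst directions then costs one logarithm, and every other direction costs a constant.
\end{enumerate}
The tools are classical. The sum of minima is Peetre's $K$-functional for a pair of weighted $\ell^1$ spaces, and summing the minimum of two geometric sequences is routine in real interpolation \cite{BL}. Bounding a constrained sum by a free product with a tuned exponent is Rankin's trick \cite{Rankin}. Our contribution is to combine them into a short proof of the theorem of \cite{NV}. None of the results cited above is used in that proof.

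Sections \ref{sec:setting} and \ref{sec:ct} recall the problem and the method. Section \ref{sec:set} gives the hypotheses and states the two complexity theorems. The proofs are in the Appendix. That of the main theorem, in Section \ref{sec:proofmain}, can be read independently of the other.

\section{Problem setting}\label{sec:setting}
Let $U$ and $V$ be Hilbert spaces, and let $\zb=(\zeta_1,\dots,\zeta_N)$, $N<\infty$, have independent, uniformly distributed components. The OCP studied in \cite{NV} is
\begin{equation}\label{eq:ocp}
\min_{u\in U}\ \mathbb{E}\big[F(y(\zb))\big]+\frac{\nu}{2}\|u\|_U^2
\quad\text{subject to}\quad
\mathcal{A}(y(\zb),\zb)=\phi+Bu\ \text{ in }V'\ \text{almost surely}.
\end{equation}
Here $y(\zb)\in V$ is the state, $\mathcal{A}$ is the PDE operator, $\phi$ is a forcing term, $B:U\to V'$ is bounded and linear, $F$ is the quantity of interest, and $\nu>0$.

Write $\Np=\{1,2,\dots\}$ and $\one=(1,\dots,1)$. For $(\ab,\bb)\in\Np^{D}\times\Np^{N}$, we discretize \eqref{eq:ocp} with mesh size $h_02^{-\alpha_i}$ in the $i$-th spatial direction and a tensor quadrature with $\beta_j$ nodes in $\zeta_j$. The following hypothesis is also made in \cite{NV}.

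\begin{assumption}\label{ass:conv}
Problem \eqref{eq:ocp} has a solution $u$, and the discrete problems have solutions $u^{\ab,\bb}\in U$ that converge to $u$ in $U$ as all components of $(\ab,\bb)$ tend to infinity.
\end{assumption}

\section{Combination technique}\label{sec:ct}
Set $u^{\ab,\bb}=0$ whenever an index vanishes, and define the mixed differences
\[
\bm\Delta[u^{\ab,\bb}]=\sum_{\bm j\in\{0,1\}^{D+N}}(-1)^{|\bm j|}\,u^{(\ab,\bb)-\bm j},
\]
where $|\cdot|$ is the $\ell^1$ norm. For a finite set $\I\subset\Np^{D+N}$, the CT approximation is
\[
\M_\I(u)=\sum_{(\ab,\bb)\in\I}\bm\Delta[u^{\ab,\bb}],
\]
with $\M_\emptyset(u)=0$. Let $\Delta W_{\ab,\bb}$ be the cost of computing $\bm\Delta[u^{\ab,\bb}]$, and let $\Delta E_{\ab,\bb}=\|\bm\Delta[u^{\ab,\bb}]\|_U$.

The sum of the mixed differences over a box telescopes to the discrete control at its upper corner. Thus, if the $\Delta E_{\ab,\bb}$ are summable, Assumption \ref{ass:conv} shows that the full series converges to $u$. With the work measured as in \cite{NV}, we have
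\begin{equation}\label{eq:workerror}
\Work[\M_\I(u)]=\sum_{(\ab,\bb)\in\I}\Delta W_{\ab,\bb},
\qquad
\Error[\M_\I(u)]:=\|u-\M_\I(u)\|_U\le\sum_{(\ab,\bb)\notin\I}\Delta E_{\ab,\bb}.
\end{equation}

One may also fix a mesh $\bar\ab$ and take differences in $\bb$ only. We denote these differences by $\Delta^{\stoc}[u^{\bar\ab,\bb}]$, their costs by $\Delta W^{\stoc}_{\bb}$ and their norms by $\Delta E^{\stoc}_{\bb}$. For a finite set $\J\subset\Np^N$, we put $\M^{\stoc}_\J(u)=\sum_{\bb\in\J}\Delta^{\stoc}[u^{\bar\ab,\bb}]$. Its error is measured against the sum of the full series, which is the limit of $u^{\bar\ab,\bb}$ on the fixed mesh. The analogue of \eqref{eq:workerror} then holds whenever the $\Delta E^{\stoc}_{\bb}$ are summable.

\section{Construction of the multi-index set}\label{sec:set}

\subsection{An a-priori construction}
Fix positive rates $\gam=(\gamma_i)_{i=1}^D$, $\rb=(r_i)_{i=1}^D$ and $\gb=(g_j)_{j=1}^N$. In the notation of \cite{NV}, $\gamma_i=\widetilde\gamma_i\log2$, $r_i=\widetilde r_i\log 2$ and $g_j=\widetilde g_j$. Define
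\[
v_\bb=\prod_{j=1}^N(\beta_j+1),\qquad
\eta_\bb=e^{-\gb\cdot(\bb+\one)},\qquad
w_{\ab,\bb}=e^{\gam\cdot\ab}\,v_\bb,\qquad
\eps_{\ab,\bb}=e^{-\rb\cdot\ab}\,\eta_\bb .
\]
The next two hypotheses are contained in the assumptions on the work and error contributions in \cite[Section 4.1]{NV}. Each implies the summability needed in Section \ref{sec:ct} for the corresponding method.

\begin{assumption}[Mixed contributions]\label{ass:mixed}
There are constants $\Cw,\Ce>0$ such that, for all $(\ab,\bb)$,
\[
\Delta W_{\ab,\bb}\le\Cw\,w_{\ab,\bb},\qquad \Delta E_{\ab,\bb}\le\Ce\,\eps_{\ab,\bb}.
\]
\end{assumption}

\begin{assumption}[Stochastic contributions]\label{ass:stoc}
For the fixed mesh $\bar\ab$, there are constants $\Cw^{\stoc},\Ce^{\stoc}>0$ such that, for all $\bb$,
\[
\Delta W^{\stoc}_{\bb}\le\Cw^{\stoc}\,v_{\bb},\qquad \Delta E^{\stoc}_{\bb}\le\Ce^{\stoc}\,\eta_{\bb}.
\]
\end{assumption}

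The a-priori sets of \cite{NV} retain the indices whose estimated profit, error divided by work, is at least $e^{-L}$. For $L\in\mathbb{R}$, they are
\begin{align}
\I(L)&=\Big\{(\ab,\bb):\ (\rb+\gam)\cdot\ab+\gb\cdot(\bb+\one)+\sum_{j=1}^N\log(\beta_j+1)\le L\Big\}\notag\\
&=\big\{(\ab,\bb):\ w_{\ab,\bb}\le e^L\eps_{\ab,\bb}\big\},\label{eq:I}
\end{align}
and, on a fixed mesh, $\J(L)=\{\bb:\ v_\bb\le e^L\eta_\bb\}$.

\subsection{Complexity analysis}
Both theorems below are due to Nobile and Vanzan \cite[Section 4.2]{NV}. The first treats a fixed mesh, and is proved in Section \ref{sec:proofstoc}.

\begin{theorem}\label{thm:stoc}
Under Assumption \ref{ass:stoc}, there are constants $C_1,C_2>0$ with the following property. Let $\Wm\ge C_1|\gb|^{2N}/(2N)!$, and set
\[
H=\left(\frac{(2N)!\,\Wm}{C_1}\right)^{1/(2N)},\qquad L=H-|\gb|.
\]
Then
\[
\Work\big[\M^{\stoc}_{\J(L)}(u)\big]\le\Wm,\qquad
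\Error\big[\M^{\stoc}_{\J(L)}(u)\big]\le C_2\,e^{-H}(H+1)^{2N-1}.
\]
\end{theorem}

For the main theorem, in which the mesh varies too, define
\[
\Theta_i=\frac{\gamma_i}{r_i+\gamma_i},\qquad
\chi=\max_i\Theta_i,\qquad
n=\#\{i:\Theta_i=\chi\},\qquad
\mu=\min_i\frac{r_i}{\gamma_i}.
\]
Note that $0<\chi<1$ and $1/\chi=\mu+1$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:conv} and \ref{ass:mixed}, there are constants $C_W,C_E>0$ with the following property. Let $\Wm\ge C_We^{\chi}$, and set
\begin{equation}\label{eq:L}
L=L(\Wm)=\frac1\chi\left(\log\frac{\Wm}{C_W}-(n-1)\log\Big(\frac1\chi\log\frac{\Wm}{C_W}\Big)\right).
\end{equation}
Then
\begin{align}
\Work\big[\M_{\I(L)}(u)\big]&\le\Wm,\label{eq:mainwork}\\
\Error\big[\M_{\I(L)}(u)\big]&\le C_E\Big(\frac{\Wm}{C_W}\Big)^{-\mu}\Big(\frac1\chi\log\frac{\Wm}{C_W}\Big)^{(\mu+1)(n-1)}.\label{eq:mainerror}
\end{align}
In particular,
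\begin{equation}\label{eq:limsup}
\limsup_{\Wm\to\infty}\frac{\Error\big[\M_{\I(L(\Wm))}(u)\big]}{\Wm^{-\mu}(\log\Wm)^{(\mu+1)(n-1)}}<\infty.
\end{equation}
\end{theorem}

The statement in \cite{NV} consists of \eqref{eq:mainwork} and \eqref{eq:limsup}. The proof in Section \ref{sec:proofmain} gives \eqref{eq:mainerror} directly, with explicit $C_W$ and $C_E$.

\section{Conclusions}
We have reproved both complexity theorems of \cite{NV} using geometric series and the fact that a minimum is at most a weighted geometric mean. The argument shows where the logarithms in \eqref{eq:rate} come from: each worst spatial direction but one contributes a geometric series whose ratio approaches $1$ as the budget grows. As in \cite{NV}, the product bounds on the mixed differences are hypotheses. Establishing them for a given PDE is a separate regularity question, which is not addressed here.

\section{Appendix}
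For $X,Y>0$ and $0\le\theta\le1$, we have
\begin{equation}\label{eq:mean}
\min\{X,Y\}\le X^{1-\theta}Y^{\theta}.
\end{equation}
For $s>0$, the geometric series and its derivative give
\begin{equation}\label{eq:series}
\sum_{a\ge1}e^{-sa}=\frac1{e^s-1}\le\frac1s,
\qquad
\sum_{a\ge1}a\,e^{-sa}=\frac1{4\sinh^2(s/2)}\le\frac1{s^2}.
\end{equation}
Put $c(s)=1/(1-e^{-s})$. A finite or infinite geometric progression of positive terms with ratio $e^{-s}$ has sum at most $c(s)$ times its first term.

\begin{lemma}\label{lem:peak}
Let $X,Y,\gamma,r>0$ and $m_a=\min\{Xe^{\gamma a},Ye^{-ra}\}$ for $a\in\Np$. Then
\[
\sum_{a\ge1}m_a\le\big(c(\gamma)+c(r)\big)\sup_{a\ge1}m_a.
\]
\end{lemma}
\begin{proof}
The indices with $Xe^{\gamma a}\le Ye^{-ra}$ form a finite, possibly empty, initial segment of $\Np$. Read backwards, its terms are a geometric progression with ratio $e^{-\gamma}$. The remaining terms are a geometric progression with ratio $e^{-r}$. Neither progression starts above $\sup_a m_a$.
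\end{proof}

\subsection{Proof of Theorem \ref{thm:stoc}}\label{sec:proofstoc}
Let $G=\prod_{j=1}^Ng_j^{-2}$, and choose
\[
C_1=\Cw^{\stoc}\,G\,(2N)!\Big(\frac{e}{2N}\Big)^{2N},
\qquad
C_2=\Ce^{\stoc}\,G\,g_1\,c(g_1)\,e^{1+|\gb|}.
\]
Note that $H>0$ and $L\le H$.

If $\bb\in\J(L)$, then $e^L\eta_\bb\ge v_\bb\ge1$. Hence, by \eqref{eq:series}, for every $\theta>0$,
\[
\sum_{\bb\in\J(L)}v_\bb\le\sum_{\bb\in\Np^N}v_\bb\,(e^L\eta_\bb)^{\theta}\le e^{\theta H}\,G\,\theta^{-2N}.
\]
Taking $\theta=2N/H$ shows that the work is at most $C_1H^{2N}/(2N)!=\Wm$.

For the error, take $\theta=1/(H+1)$, so that $0<\theta<1$ and $\theta L\le1$. If $\bb\notin\J(L)$, then \eqref{eq:mean} and the inequality $ze^{-z}\le1$ give
\[
e^L\eta_\bb=\min\{v_\bb,e^L\eta_\bb\}\le e\,v_\bb\,\eta_\bb^{\theta}
\le\frac{e}{\theta g_1}\prod_{j=2}^N(\beta_j+1)e^{-\theta g_j(\beta_j+1)}.
\]
For fixed $\beta_2,\dots,\beta_N$, the values of $\beta_1$ with $\bb\notin\J(L)$ form a half-line, along which $e^L\eta_\bb$ is geometric with ratio $e^{-g_1}$. The sum over $\beta_1$ is thus at most $c(g_1)$ times the right-hand side. Summing over the other indices by \eqref{eq:series}, we find
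\[
e^L\sum_{\bb\notin\J(L)}\eta_\bb\le e\,G\,g_1\,c(g_1)\,(H+1)^{2N-1}.
\]
Multiplication by $\Ce^{\stoc}e^{-L}=\Ce^{\stoc}e^{|\gb|}e^{-H}$ gives the error bound. \qed

\begin{remark}
As in \cite{NV}, Theorem \ref{thm:stoc} asserts only the existence of the constants. Our $C_1$ exceeds the value in the proof given there by the factor $(2N)!\,(e/(2N))^{2N}\sim\sqrt{4\pi N}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}
Number the spatial directions so that $\Theta_1=\dots=\Theta_n=\chi$. With empty products equal to $1$, define
\[
K=e\,\big(c(\gamma_1)+c(r_1)\big)\prod_{i=2}^{n}\frac1{r_i}\ \prod_{i=n+1}^{D}\frac1{(r_i+\gamma_i)(\chi-\Theta_i)}\ \prod_{j=1}^N\frac1{(\chi g_j)^2},
\]
and choose $C_W=K\Cw$ and $C_E=K\Ce$. Let $t=\frac1\chi\log(\Wm/C_W)$. Then $t\ge1$, and \eqref{eq:L} reads $L=t-(\mu+1)(n-1)\log t$. Therefore
\begin{equation}\label{eq:t}
L\le t,\qquad e^{\chi L}\,t^{n-1}=e^{\chi t}=\frac{\Wm}{C_W}.
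\end{equation}

Let $m_{\ab,\bb}=\min\{w_{\ab,\bb},e^L\eps_{\ab,\bb}\}$. By \eqref{eq:I}, this equals $w_{\ab,\bb}$ on $\I(L)$ and $e^L\eps_{\ab,\bb}$ outside $\I(L)$. Hence \eqref{eq:workerror} and Assumption \ref{ass:mixed} give
\begin{equation}\label{eq:S}
\frac{\Work[\M_{\I(L)}(u)]}{\Cw}+e^L\,\frac{\Error[\M_{\I(L)}(u)]}{\Ce}\le S:=\sum_{(\ab,\bb)\in\Np^{D+N}}m_{\ab,\bb}.
\end{equation}

To estimate $S$, take $\theta=\chi+(1-\chi)/t\in(\chi,1]$. Since $L\le t$, we have $\theta L\le\chi L+1$. The numbers
\[
s_i:=\theta r_i-(1-\theta)\gamma_i=(r_i+\gamma_i)(\theta-\Theta_i)
\]
are positive, and satisfy
\begin{equation}\label{eq:s}
s_i=\frac{r_i}{t}\quad\text{for }i\le n,\qquad s_i\ge(r_i+\gamma_i)(\chi-\Theta_i)\quad\text{for }i>n.
\end{equation}
Applying \eqref{eq:mean}, and then discarding the factor $e^{-s_1\alpha_1}\le1$, we obtain
\begin{align*}
m_{\ab,\bb}
&\le e^{\theta L}\prod_{i=1}^De^{-s_i\alpha_i}\prod_{j=1}^N(\beta_j+1)^{1-\theta}e^{-\theta g_j(\beta_j+1)}\\
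&\le e^{\chi L+1}\prod_{i=2}^De^{-s_i\alpha_i}\prod_{j=1}^N(\beta_j+1)\,e^{-\chi g_j(\beta_j+1)}.
\end{align*}
The last expression does not depend on $\alpha_1$. As a function of $\alpha_1$ alone, $m_{\ab,\bb}$ has the form in Lemma \ref{lem:peak}, with rates $\gamma_1$ and $r_1$. So its sum over $\alpha_1$ is at most $c(\gamma_1)+c(r_1)$ times that expression. Summing over the other indices by \eqref{eq:series}, and using \eqref{eq:s} and \eqref{eq:t}, we get
\[
S\le\big(c(\gamma_1)+c(r_1)\big)\,e^{\chi L+1}\prod_{i=2}^D\frac1{s_i}\prod_{j=1}^N\frac1{(\chi g_j)^2}
\le K\,e^{\chi L}\,t^{n-1}=K\,e^{\chi t}.
\]

By \eqref{eq:S}, the work is at most $C_We^{\chi t}=\Wm$, which is \eqref{eq:mainwork}. Since $1-\chi=\mu\chi$, the error is at most
\[
C_E\,e^{\chi t-L}=C_E\,e^{-\mu\chi t}\,t^{(\mu+1)(n-1)},
\]
which is \eqref{eq:mainerror}. Finally, $t/\log\Wm\to1/\chi$ as $\Wm\to\infty$, so \eqref{eq:limsup} follows. \qed

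\end{document}
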